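# The Exact Exploration–Exploitation Frontier of Learning with Time-Varying Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns along one trajectory has two last-iterate errors: the estimation error $\|Q_k-Q^*\|_\infty$ and the error $\|Q^{\pi_k}-Q^*\|_\infty$ of the policy it executes. Nanda and Chen (2025) asked for lower bounds on these errors, and whether both can decay at the statistical rate. We answer both questions for every finite discounted Markov decision process (MDP) with noisy rewards in which some policy induces an irreducible chain. The answer depends on one integer $d$, the *exploration depth*, which is zero only when every action is optimal. For $d\ge1$, the optimal anytime sample complexity of making both errors at most $\xi$ is, up to logarithms, of order $\xi^{-3}$ in mean, $\xi^{-(4-2^{1-d})}$ in mean square, and $\xi^{-(d+2)}$ with high probability. The lower bounds hold for all algorithms. Q-learning with a suitable learning policy attains them without knowing $d$.

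The analysis rests on a *penalized diameter*, which charges a trajectory for both time and suboptimality. It gives finite-time upper and lower bounds, including a mean-square guarantee of order $\xi^{-4}$ with polynomial constants. No exponent below four holds for all such MDPs, even for the policy error alone. When the optimal policy is unique and has one recurrent class, a model-free rule attains the mean-square frontier: run $\epsilon$-greedy, and briefly replace $\epsilon$ by $\sqrt\epsilon$ after exploratory steps.

## 1 Introduction

In reinforcement learning (RL), the policy that earns rewards also collects the data. Q-learning (Watkins and Dayan, 1992) is usually run this way, with actions that become nearly greedy as its estimates improve.

The theory is most complete when these roles are separated. With a simulator or a fixed exploratory policy, estimating $Q^*$ to accuracy $\xi$ takes order $\xi^{-2}$ samples, and this is optimal (Azar et al., 2013; Li et al., 2020).

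Nanda and Chen (2025) studied the coupled problem, assuming only that some policy induces an irreducible chain. They bounded both mean-square errors of $\epsilon$-softmax Q-learning. With $\epsilon$ and the temperature of order $\xi$, their bounds reach accuracy $\xi$ after about $\xi^{-(4r_b+5)}$ steps, where $r_b$ is at least the diameter of the transition graph. Their main open problem is to find the lower bounds for this setting and to decide whether both errors can match the statistical rate.

The obstacle is that a good policy may avoid most of the state space. A distant state can require several suboptimal actions in succession, and a small policy error limits the probability of each one.

> *We determine exactly which pairs of convergence exponents are attainable, on every MDP satisfying this assumption.*

### 1.1 Main Contributions

- **The exact frontier.** Suppose the estimation error decays as $k^{-\rho_Q}$ with $\rho_Q>0$, and the $L^p$ norm of the policy error decays as $k^{-\rho_\pi}$. On an MDP of depth $d\ge1$, this is possible if and only if
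$$2\rho_Q+\theta_d\,\rho_\pi\le1,\qquad \theta_d=\sum_{i=0}^{d-1}(1-1/p)^i$$
(Theorem 3). Thus the two errors cannot both decay as $k^{-1/2}$ once any action is suboptimal.

- **Finite-time bounds with polynomial constants.** Theorems 1 and 2 bound the sample complexity from both sides by the penalized diameter. In mean square, an exponent that grew with the MDP becomes four, which is the best exponent valid for all MDPs.

- **An optimal model-free rule.** Our general algorithm uses an empirical transition kernel to choose exploratory actions. Under a connectivity condition on the optimal actions, a scalar recursion for $\epsilon$ attains the same frontier (Theorem 4).

### 1.2 Related Literature

**Q-learning.** Sharp rates for stationary learning policies appear in Li et al. (2024) and Peng (2026). For time-varying policies, the closest works are Nanda and Chen (2025) and Singh et al. (2026). The latter proves high-probability and regret bounds for Boltzmann and smoothed $\epsilon$-greedy exploration. Both give upper bounds for particular algorithms. Our analysis of the update uses covering periods as in Even-Dar and Mansour (2003) and a noise decomposition as in Wainwright (2019).

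**Reward versus estimation.** Bandits exhibit a known conflict between cumulative reward and identification or estimation (Bubeck et al., 2011; Erraqabi et al., 2017; Simchi-Levi and Wang, 2023). The exponent three, which we obtain when $p=1$ or $d=1$, is that phenomenon. To our knowledge the dependence on depth is new. Liu et al. (2024) obtain high-probability last-iterate guarantees for bandits and episodic RL. For the sup-norm error on one trajectory, we show that no fixed polynomial rate of this kind exists.

**Navigation.** Flow constraints appear in the lower bounds of Al Marjani et al. (2021) and Boone and Maillard (2025). Collecting samples by optimistic shortest-path planning is due to Tarbouriech et al. (2021), building on Jaksch et al. (2010). We add a convex penalty, and a random delay that turns a bound on total cost into a last-iterate bound. Our model-free rule is a form of temporally extended exploration (Dabney et al., 2021).

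**Depth.** Our layers are unions of end components (de Alfaro, 1997). Counting deviations is familiar from stochastic stability (Young, 1993), and exponents of the form $2^{-d}$ arise similarly in conic error bounds (Sturm, 2000).

Section 2 gives the setting and Section 3 states the results. Sections 4–7 prove the four theorems, with routine lemmas deferred to the appendices. Section 8 concludes.

## 2 Background

### 2.1 Reinforcement Learning

An MDP has $S$ states, $A$ actions, a kernel $P$, possibly random rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, and let $\mathcal X=\mathcal S\times\mathcal A$ be the set of *pairs*. The value functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings. Policies are stationary and may be randomized.

The gap of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,2H]$. A pair is *optimal* if its gap is zero, and $\Delta_{\min}$ is the smallest positive gap (infinite if there is none). The *loss* of $\pi$ at $s$ is
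$$\ell(s,\pi)=\sum_a\pi(a|s)\Delta(s,a).$$

### 2.2 Learners and Their Errors

At step $k$, a *learner* uses its history, the current state $s_k$ and private randomness to produce an estimate $Q_k$ and a policy $\pi_k$. It plays $a_k\sim\pi_k(\cdot|s_k)$ and observes $r_k$ and $s_{k+1}$. Let $x_k=(s_k,a_k)$, let $N_k(x)$ count the plays of $x$ before step $k$, and put
$$e_k=\|Q_k-Q^*\|_\infty,\qquad g_k=\|Q^{\pi_k}-Q^*\|_\infty,\qquad \ell_k=\ell(s_k,\pi_k).$$

Fix $p\in[1,\infty]$. For finite $p$, let $[g_k]_p=(\mathbb Eg_k^p)^{1/p}$. Let $[g_k]_\infty$ be the least $y\ge0$ with $\mathbb P(g_k>y)\le k^{-2}$. Thus $p=2$ is the criterion of Nanda and Chen, and $p=\infty$ is a high-probability criterion.

We study *anytime* rates, which one learner must satisfy throughout its run. This gives the question its content: a learner judged only after a known deadline could explore until then and switch to its greedy policy.

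The lower bounds need statistical noise. Call $\mathcal M$ *noisy* if its rewards are $\pm1$, are independent of the next state, and have means in $[-1/2,1/2]$. For $|h|\le1/4$, let $\mathcal M_{x,h}$ be obtained by adding $h$ to the mean reward of $x$. The upper bounds allow any reward distributions.

### 2.3 Q-Learning with Time-Varying Learning Policies

Divide time into consecutive *sweeps*, each ending once every pair has been played during it. Let $n_k\ge1$ be the index of the sweep containing step $k$. Both of our algorithms start from $Q_0=0$ and apply the ordinary update at every step:
$$Q_{k+1}(x_k)=Q_k(x_k)+\alpha_{n_k}\Big(r_k+\gamma\max_aQ_k(s_{k+1},a)-Q_k(x_k)\Big),\qquad \alpha_n=\frac H{H+n}.\tag{1}$$
Other entries are unchanged, and $e_k,g_k\le2H$. Set $\bar p=\max(p,2)$ for finite $p$ and $\bar p=2$ for $p=\infty$. Define
$$\iota_k=(\bar p+4)\log\big(64SAH(k+1)\big),\qquad \eta_k=8H^{5/2}\sqrt{\iota_k/n_k}.$$
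Lemma 3 shows that $\eta_k$ is a confidence radius for $Q_k$.

## 3 Main Results

The following assumption, taken from Nanda and Chen (2025), is in force throughout.

**Assumption 1.** Some policy induces an irreducible chain on $\mathcal S$.

It follows that every strictly positive policy does so. A *trip* from $s$ to $x$ is a trajectory that starts at $s$ and ends with the first play of $x$. Let $D<\infty$ be the maximum over $(s,x)$ of the least expected length of such a trip.

For every policy,
$$\frac\gamma D\max_s\ell(s,\pi)\le\|Q^\pi-Q^*\|_\infty\le H\max_s\ell(s,\pi).\tag{2}$$
Indeed, $V^*-V^\pi=\sum_{t\ge0}\gamma^tP_\pi^t\ell(\cdot,\pi)$ and $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$. Also $\max_xP(s|x)\ge1/D$ for each $s$, since otherwise reaching $s$ would take more than $D$ steps on average.

### 3.1 Finite-Time Analysis

Give each step the cost $c_\xi(s,\pi)=1+(\ell(s,\pi)/\xi)^p$. For $p=\infty$, read $t^\infty$ as $0$ when $t\le1$ and as $\infty$ otherwise. The **penalized diameter** is
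$$\Gamma_p(\xi)=\max_{s,x}\ \inf_\pi\ \mathbb E^\pi\big[\text{total cost of a trip from }s\text{ to }x\big].$$
It is nonincreasing in $\xi$ and at least $D$. For finite $p$ and $\lambda\ge1$,
$$\Gamma_p(\xi)\le\lambda^p\,\Gamma_p(\lambda\xi),\qquad \Gamma_p(\xi)\le D\big(1+(2H/\xi)^p\big).\tag{3}$$

**Theorem 1.** Let $\mathcal M$ be noisy, $p<\infty$, $\xi>0$ and $0<\zeta\le1/(15\sqrt D)$. Suppose a learner satisfies $\frac1K\sum_{k<K}\mathbb Eg_k^p\le\xi^p$ in $\mathcal M$. Suppose also that $\mathbb Ee_K\le\zeta$ in $\mathcal M$ and in every $\mathcal M_{x,-3\zeta}$. Then
$$K\ge\frac{\Gamma_p(3D\xi/\gamma)}{1296\,D\,\zeta^2}.$$

For the upper bound, let $N_t(x,s')$ count the observed transitions from $x$ to $s'$, and put
$$\hat P_t(s'|x)=\frac{N_t(x,s')+1}{N_t(x)+S},\qquad \kappa_t(x)=\frac{38S^2\iota_t^2}{N_t(x)+1}.$$
Let $\mathcal P_t$ be the set of kernels $P'$ with $\mathrm{KL}(P'(\cdot|x)\,\|\,\hat P_t(\cdot|x))\le\kappa_t(x)$ for all $x$.

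**Algorithm 1 (Q-learning with planned excursions).** The input is a positive nonincreasing sequence $(\xi_n)$. Apply (1) at every step and choose actions in consecutive *trials*. A trial starting at time $t$ proceeds as follows.

1. Choose a target pair $x$ not yet played in the current sweep.
2. Set $\hat\Delta(s,a)=(\max_bQ_t(s,b)-Q_t(s,a)-2\eta_t)_+$ and let $\hat\ell$ be the corresponding loss. Use the step cost $1+(\hat\ell(s,\pi)/\xi_{n_t})^p$.
3. For each $s$, choose a kernel in $\mathcal P_t$ and a policy $\pi^s$ whose expected trip cost $\hat\Gamma(s)$ from $s$ to $x$ is within a factor two of the infimum. Set $B=\min\{t+1,\lceil4\max_s\hat\Gamma(s)\rceil\}$.
4. Draw a delay uniformly from $\{0,\dots,B-1\}$ and act greedily for that many steps.
5. From the state $s$ reached, follow $\pi^s$ until $x$ is played or the next step would bring the accumulated cost above $B$. This is the *excursion*.
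6. Act greedily until time $t+2B$.

During an excursion, $\pi_k$ agrees with $\pi^s$ at $s_k$ and is greedy for $Q_k$ elsewhere. The infimum in step 3 is finite because $\hat P_t$ has full support.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $k,n\ge1$ be integers with
$$k\ge C\,\Gamma_p(\xi_n)\,SA\,(n+S^2\iota_k^3),\tag{4}$$
and put $\eta=8H^{5/2}\sqrt{\iota_k/n}$. Then Algorithm 1 satisfies $\mathbb P(e_k>\eta)\le k^{-\bar p}$ and
$$[g_k]_p\le2HS^{1/p}\xi_n+4H\eta\,\mathbf 1\{8\eta>\Delta_{\min}\}+\frac{2H}k.$$

The first term pays for exploration. The second pays for misranked actions and disappears once the gaps are resolved.

**Corollary 1.** Take $p=2$ and $\xi_n=n^{-1/2}$. For every $\xi\in(0,1]$, Algorithm 1 has $\mathbb Ee_k^2\le\xi^2$ and $\mathbb Eg_k^2\le\xi^2$ for all $k\ge K$, where
$$K=\widetilde O\left(\mathrm{poly}(S,A,H)\,\frac{\Gamma_2(\xi)}{\xi^2}\right)\le\widetilde O\left(\mathrm{poly}(S,A,H)\,\frac D{\xi^4}\right).$$

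*Proof.* Apply Theorem 2 with $n=\lceil C'SH^7\iota_k/\xi^2\rceil$ for a large constant $C'$. By (3), $\Gamma_2(\xi_n)\le n\xi^2\Gamma_2(\xi)$ and $\Gamma_2(\xi)\le5DH^2/\xi^2$. ∎

At times $1\le k<K$, the same bound applies with accuracy $\xi\sqrt{K/k}$, or else the trivial bound $g_k\le2H$ does. So the average of $\mathbb Eg_k^2$ over $k<K$ is $\widetilde O(H^2\xi^2)$. By Theorem 1 and (3), the order $\Gamma_2(\xi)/\xi^2$ is therefore optimal up to logarithms and factors polynomial in $S,A,H,D,1/\gamma$.

### 3.2 The Exact Frontier

For $m\in\mathbb R_+^{\mathcal X}$, write $m(s)=\sum_am(s,a)$ and
$$(\partial m)(s)=m(s)-\sum_xm(x)P(s|x).$$
Call $m$ a *circulation* if $\partial m=0$. Normalized circulations are the stationary state–action distributions.

Start from $\mathcal S_{-1}=\varnothing$. For $j=0,1,\dots$, define:

- $\mathcal U_j$, the optimal pairs together with all pairs at states in $\mathcal S_{j-1}$;
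- $\mathcal X_j$, the union of the supports of the circulations supported in $\mathcal U_j$;
- $\mathcal S_j$, the states that occur in $\mathcal X_j$.

Thus $\mathcal S_0$ contains the states that optimal play can visit recurrently, and each round unlocks all actions at the states obtained so far. The sets increase with $j$.

The *depth* of a pair is the least $j$ with $x\in\mathcal X_j$. The **exploration depth** $d$ is the largest depth of a pair. We have $d\le S$, and $d=0$ exactly when all pairs are optimal (Lemma 5). Define
$$\theta_0=0,\qquad\theta_{j+1}=1+(1-1/p)\theta_j.$$
This sequence is nondecreasing and bounded by $p$.

A learner *attains* $(\rho_Q,\rho_\pi)$ at a noisy MDP $\mathcal M$ if $\mathbb Ee_k=\widetilde O(k^{-\rho_Q})$ and $[g_k]_p=\widetilde O(k^{-\rho_\pi})$, uniformly over the MDPs $\mathcal M_{x,h}$ with $x$ suboptimal and $-1/4\le h\le0$. Some uniformity is needed to exclude a learner that simply outputs the correct $Q^*$. This family has a common kernel and common optimal policies, so the lower bound in part (2) below holds even for a learner that knows both.

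**Theorem 3.** The following hold, with constants depending on $\mathcal M$ and $p$.

1. $\Gamma_p(\xi)=\Theta(\xi^{-\theta_d})$ for $\xi\in(0,1]$.
2. Let $\mathcal M$ be noisy with $d\ge1$, and let $\rho_Q>0$ and $\rho_\pi\ge0$. Some learner attains $(\rho_Q,\rho_\pi)$ if and only if $2\rho_Q+\theta_d\rho_\pi\le1$. For $\beta\ge0$, Algorithm 1 with $\xi_n=n^{-\beta}$ attains the boundary point
$$\rho_Q=\frac1{2(1+\beta\theta_d)},\qquad\rho_\pi=\frac\beta{1+\beta\theta_d}.\tag{5}$$
3. Let $\mathcal M$ be noisy, and let $x$ be an optimal pair of depth $j$ whose state has another optimal action. If a learner has $[g_k]_p=\widetilde O(k^{-\rho_\pi})$ uniformly over $\mathcal M_{x,h}$ with $|h|\le1/4$, then $\rho_\pi\le1/(2+\theta_j)$.

The choice $\beta=1/2$ balances the two errors at every depth. For $d\ge1$, the optimal joint sample complexities are as follows.

| Criterion | Sample complexity |
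|---|---|
| Mean ($p=1$) | $\xi^{-3}$ |
| Mean square ($p=2$) | $\xi^{-(4-2^{1-d})}$ |
| High probability ($p=\infty$) | $\xi^{-(d+2)}$ |

If an optimal policy is irreducible, then $\mathcal S_0=\mathcal S$ and $d\le1$. The usual ergodicity assumptions therefore hide this hierarchy.

**Example.** Take states $0,\dots,d$. The action *reset* leads to $0$ with mean reward $0$. The action *advance* leads from $i<d$ to $i+1$ with mean reward $-1/2$, and acts like reset at state $d$. Then $\mathcal S_j=\{0,\dots,j\}$, and both pairs at state $d$ are optimal and have depth $d$.

To see where the exponent comes from, suppose state $j$ is occupied with probability $w_j$. A mean-square budget $\xi^2$ permits advancing there with probability about $\xi/\sqrt{w_j}$. Hence $w_{j+1}\approx\xi\sqrt{w_j}$, which gives $w_d\approx\xi^{2-2^{1-d}}$.

Apply part (3) to this example with $d$ large, and let $F$ be any function of $(S,A,H,D)$. Even for the policy error alone, no anytime learner has mean-square sample complexity $F\xi^{-c}$ with $c<4$. None has sample complexity $F(\xi^{-1}\log(1/\delta))^c$ at all confidence levels $1-\delta$, for any fixed $c$.

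**Remark 1.** For finite $p$, the frontier is unchanged if $g_k$ is replaced by the suboptimality of the learner's actual future,
$$Z_k=V^*(s_k)-\mathbb E_k\sum_{j\ge0}\gamma^jr_{k+j}=\mathbb E_k\sum_{j\ge0}\gamma^j\ell_{k+j}.$$
Here $\mathbb E_k$ conditions on the history before $a_k$. Indeed, $\ell_k\le Z_k$ and $[Z_k]_p\le H\sup_{j\ge k}[\ell_j]_p$, and the lower bound in part (2) uses $g_k$ only through $\ell_k$.

**Remark 2.** Reward noise can be moved into the transitions by storing each reward in the next state and paying it one step late. The new optimal Q-function is the stored reward plus $\gamma Q^*$. By (2), the lower bounds on exponents carry over to these MDPs, whose rewards are deterministic.

### 3.3 A Model-Free Learning Policy

**Algorithm 2 (self-exciting $\epsilon$-greedy).** Fix $\beta\ge0$, set $\epsilon_0=1$, and apply (1) at every step.

1. With probability $\epsilon_k$, *explore* by playing a uniform action. Otherwise play uniformly among the actions whose Q-values are within $2\eta_k$ of the largest.
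2. Independently, with probability $3/4$, reset $\epsilon_{k+1}=n_k^{-\beta}$. Otherwise set $\epsilon_{k+1}=\epsilon_k^{1-1/p}$ if the step explored, and $\epsilon_{k+1}=\epsilon_k$ if it did not.

The policy $\pi_k$ applies step 1 at every state.

**Theorem 4.** Let $\mathcal M$ be noisy with $d\ge1$. Suppose every state of $\mathcal S_0$ can be reached from every state, with positive probability, using only optimal actions. Then Algorithm 2 attains (5).

The condition holds, for instance, when the optimal policy is unique and has one recurrent class. It allows any depth, as the example shows.

## 4 Proof of Theorem 1

Accurate estimation forces many plays of every pair. We show that any learner making those plays cheaply yields a cheap policy for every trip.

**Lemma 1.** Let $\mathcal M$ be noisy, and compute $\mathbb EN_K(x)$ in $\mathcal M$.

1. If $|h|\le1/4$ and $h^2\,\mathbb EN_K(x)\le1/24$, the laws of $(Q_K,\pi_K)$ in $\mathcal M$ and $\mathcal M_{x,h}$ are within $1/4$ in total variation.
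2. If $\mathbb Ee_K\le\zeta\le1/12$ in both $\mathcal M$ and $\mathcal M_{x,-3\zeta}$, then $\mathbb EN_K(x)\ge1/(216\zeta^2)$.

The proof is in Appendix A. If $m$ records the expected plays during $[T_1,T_2)$, for integrable stopping times, then telescoping gives
$$\partial m=\mathrm{law}(s_{T_1})-\mathrm{law}(s_{T_2}).\tag{6}$$
For strictly positive $m$, define
$$\pi_m(a|s)=\frac{m(s,a)}{m(s)},\qquad m_{\min}=\min_xm(x),\qquad J_\xi(m)=\sum_sm(s)\,c_\xi(s,\pi_m).$$

**Lemma 2.** If $\partial m=\nu-\nu'$ for probability vectors $\nu,\nu'$, and $m_{\min}\ge D$, then
$$\Gamma_p(3\xi)\le3D\,J_\xi(m)/m_{\min}.$$

*Proof.* Assume $J_\xi(m)<\infty$ and fix $s,x$. Let $f$ record the expected plays in a fastest trip from $s$ to $x$. Its total mass is at most $D$, with $f(x)=1$ and $\partial f=\mathbf 1_s-P(\cdot|x)$.

Averaging fastest routes from a state drawn from $\nu'$ to one drawn from $\nu$ gives $f'\ge0$ of mass at most $D$ with $\partial f'=\nu'-\nu$. Put
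$$\lambda=D/m_{\min},\qquad y=f+\lambda(m+f').$$
Then $\partial y=\partial f$ and $\lambda m\le y\le3\lambda m$. Hence $\pi_y\le3\pi_m$ entrywise, and $J_{3\xi}(y)\le3\lambda J_\xi(m)$.

Let $\phi(u)$ be the expected $c_{3\xi}$-cost of a trip from $u$ to $x$ under $\pi_y$. It is finite because $\pi_y$ is strictly positive, and it satisfies
$$\phi(u)=c_{3\xi}(u,\pi_y)+\sum_{a:(u,a)\ne x}\pi_y(a|u)(P\phi)(u,a).$$
Multiply by $y(u)$ and sum over $u$ to obtain
$$\phi(s)-(P\phi)(x)=\langle\partial y,\phi\rangle=J_{3\xi}(y)-y(x)(P\phi)(x).$$
Since $y(x)\ge1$, we get $\phi(s)\le J_{3\xi}(y)$. ∎

To prove Theorem 1, take $m(x)=\mathbb EN_K(x)$. Lemma 1 gives $m_{\min}\ge1/(216\zeta^2)\ge D$. Let $\xi'=D\xi/\gamma$. The number $\ell(s,\pi_m)$ is the average of $\ell_k$ over visits to $s$, so Jensen's inequality and (2) give
$$J_{\xi'}(m)\le K+\sum_{k<K}\mathbb E(\ell_k/\xi')^p\le2K.$$
By (6) and Lemma 2, $\Gamma_p(3\xi')\le1296\,DK\zeta^2$. ∎

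## 5 Proof of Theorem 2

Fix $k,n$ satisfying (4), and write $\Gamma=\Gamma_p(\xi_n)$. We first show that sweep $n$ is reached early, and then bound the cost at the single time $k$.

### 5.1 Confidence Bounds

Call time $t$ *valid* if $e_t\le\eta_t$ and $P\in\mathcal P_t$.

**Lemma 3.** Under (1) and any learning policies, all times in $[k/64,k]$ are valid with probability at least $1-8k^{-\bar p-2}$.

The proof is in Appendix B. A trial starting at a valid time $t$ satisfies
$$\Delta-4\eta_t\le\hat\Delta\le\Delta.\tag{7}$$

### 5.2 Progress of the Trials

Consider a trial starting at $t\ge k/64$. Call it:

- *regular* if $t$ is valid and $n_t<n$;
- *successful* if its excursion plays the target;
- *informative* if the sum of $\kappa_t(x_i)$ over its excursion is at least $1/32$.

**Lemma 4.** A regular trial lasts at most $18\Gamma$ steps. Given its past, it is successful or informative with probability at least $1/2$.

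*Proof.* The true kernel lies in $\mathcal P_t$, and we have $\hat\Delta\le\Delta$ and $\xi_{n_t}\ge\xi_n$. Thus $\hat\Gamma(s)\le2\Gamma$ for all $s$. For large $C$ we have $9\Gamma\le k/64\le t$, so $B=\lceil4\max_s\hat\Gamma(s)\rceil\le9\Gamma$.

Condition on the excursion's starting state, and let $P'$ be the kernel chosen for it. Under $P'$, Markov's inequality gives success probability at least $3/4$.

Record the excursion's states and actions, stopping at the first action that brings the sum of $\kappa_t$ to $1/32$ or more. Omit the transition following that action. This record determines whether the event "successful or informative" occurs.

By the chain rule, the law of the record under any kernel in $\mathcal P_t$ has relative entropy at most $1/32$ with respect to its law under $\hat P_t$. Pinsker's inequality puts these laws within $1/8$ in total variation. The laws under $P$ and $P'$ are therefore within $1/4$, which proves the claim. ∎

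Only a few trials can be informative. Suppose an informative excursion, finished by time $k$, plays each pair $x$ exactly $v(x)$ times. Then
$$\sum_x\frac{v(x)}{N_t(x)+1}\ge\frac1{1216S^2\iota_k^2}.$$
It therefore increases $\sum_x\log(N(x)+1)$ by at least $1/(2432S^2\iota_k^2)$. This potential is at most $SA\iota_k$ at time $k$, so at most $2432S^3A\iota_k^3$ such trials occur.

Each successful trial contains the first play of some pair in some sweep. Hence at most $SAn$ successful trials finish before sweep $n$ begins.

A trial starting at $t$ ends by $3t+2$. So the first trial starting at or after $k/64$ starts by $k/16$. Consider $M=\lfloor k/(144\Gamma)\rfloor$ consecutive trials beginning with that one. By Lemma 4 and Azuma's inequality, with probability at least $1-e^{-M/8}$, at least $M/4$ of them are successful, informative or not regular.

Suppose this happens, all times in $[k/64,k]$ are valid, and $n_{\lceil k/4\rceil}<n$. By induction, all $M$ trials are regular and finish by $k/16+18\Gamma M<k/4$. Then
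$$M/4\le SAn+2432S^3A\iota_k^3,$$
which contradicts (4) for large $C$. Also $M\ge8\iota_k$ for large $C$. Thus the event
$$\mathcal E=\{\text{all times in }[k/64,k]\text{ are valid, and }n_{\lceil k/4\rceil}\ge n\}$$
has probability at least $1-k^{-\bar p}$. On $\mathcal E$ we have $e_k\le\eta$, which is the first claim.

### 5.3 From Total Cost to the Last Iterate

Let $t$ be the start of the trial containing $k$. Then $t\ge(k-1)/3\ge k/4$. Let $\hat\ell_k$ be the estimated loss at step $k$ if that step belongs to an excursion, and zero otherwise.

A trial's length is fixed before its delay is drawn. We may therefore condition on the history at $t$ without changing the law of the delay. For $p<\infty$, let $b_s(i)$ be the expected cost of step $i$ of an excursion from $s$, counting nonexistent steps as zero. The stopping rule gives $\sum_ib_s(i)\le B$. Consequently,
$$\mathbb E\big[(\hat\ell_k/\xi_{n_t})^p\,\big|\,\text{history at }t\big]\le\frac1B\sum_{u=0}^{B-1}\sum_sb_s(k-t-u)\le S.$$
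For $p=\infty$, the stopping rule directly gives $\hat\ell_k\le\xi_{n_t}$. Since $n_t\ge n$ on $\mathcal E$, in both cases the $L^p$ norm of $\hat\ell_k\mathbf 1_{\mathcal E}$ is at most $S^{1/p}\xi_n$.

On $\mathcal E$, greedy actions have gap at most $2\eta$. By (2) and (7), $g_k\le H(\hat\ell_k+4\eta)$. If $8\eta\le\Delta_{\min}$, then greedy actions are optimal and $\Delta\le2\hat\Delta$, so $g_k\le2H\hat\ell_k$.

For finite $p$, the complement of $\mathcal E$ adds at most $2H/k$ to $[g_k]_p$. For $p=\infty$, it fits within the allowed failure probability. ∎

## 6 Proof of Theorem 3

In this section and the next, $c$ and $C$ denote positive constants that may depend on $\mathcal M$, $p$ and $\beta$.

### 6.1 How Often a Deep Pair Can Be Played

**Lemma 5.** We have $d\le S$, and $d=0$ exactly when all pairs are optimal. If $d\ge1$, some suboptimal pair has depth $d$.

The proof is in Appendix C. The next lemma produces the exponents.

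**Lemma 6.** Let $\xi\in(0,1]$, and let $T_1\le T_2$ be integrable stopping times with $\mathbb E(T_2-T_1)\le K$. With sums over $[T_1,T_2)$, suppose a learner satisfies
$$\mathbb E\sum_k\ell_k^p\le K\xi^p\quad(p<\infty),\qquad\text{or}\qquad\mathbb E\sum_k(\ell_k-\xi)_+\le4H\quad(p=\infty).$$
Then each pair of depth $j$ is played at most $C(K\xi^{\theta_j}+1)$ times in expectation during this interval.

*Proof.* Let $m$ record the expected plays, and let $u_j$ be its mass on pairs of depth at least $j$. We show $u_j\le C(K\xi^{\theta_j}+1)$ by induction, starting from $u_0\le K$.

Hoffman's theorem (1952) states that the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the violation. Apply it to the cone of circulations supported in $\mathcal U_j$. Every member of this cone vanishes outside $\mathcal X_j$, and $\|\partial m\|_1\le2$ by (6). Hence
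$$u_{j+1}\le C\big(m(\mathcal X\setminus\mathcal U_j)+1\big).$$

A pair outside $\mathcal U_j$ is suboptimal, and its state lies outside $\mathcal S_{j-1}$. All pairs at such a state have depth at least $j$. For finite $p$, Hölder's inequality gives
$$\Delta_{\min}\,m(\mathcal X\setminus\mathcal U_j)\le\mathbb E\sum_k\ell_k\mathbf 1\{s_k\notin\mathcal S_{j-1}\}\le\xi K^{1/p}u_j^{1-1/p}.$$
By the induction hypothesis, the right side is at most $C(K\xi^{\theta_{j+1}}+\xi K^{1/p})$. Moreover,
$$\xi K^{1/p}\le1+K\xi^p\le1+K\xi^{\theta_{j+1}}.$$
For $p=\infty$, replace the Hölder bound by $\xi u_j+4H$. Either way the induction closes. ∎

### 6.2 Evaluating the Penalized Diameter

For each $j\le d$, choose a circulation $m_j$ with support exactly $\mathcal X_j$. Set
$$m=\sum_{j=0}^d\xi^{\theta_j}m_j,\qquad\text{so that }m_{\min}\ge c\,\xi^{\theta_d}.$$
If $s$ first appears in $\mathcal S_i$, then $m(s)=\Theta(\xi^{\theta_i})$. Its suboptimal actions occur only in $m_j$ with $j\ge i+1$. Therefore, for some $C_1\ge1$,
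$$\ell(s,\pi_m)\le C_1\xi^{\theta_{i+1}-\theta_i}=C_1\xi^{1-\theta_i/p}.$$
It follows that $J_{C_1\xi}(m)\le C$.

Scaling $m$ leaves $J_{C_1\xi}(m)/m_{\min}$ unchanged, so Lemma 2 gives $\Gamma_p(3C_1\xi)\le C\xi^{-\theta_d}$. This is the upper bound in part (1). Its constant depends only on $P$, $H$, $p$ and the set of optimal pairs.

For the lower bound, concatenate $n$ trips to a pair of depth $d$, each of expected cost at most $2\Gamma_p(\xi)$. Lemma 6 with $K=2n\Gamma_p(\xi)$ gives
$$n\le C\big(2n\Gamma_p(\xi)\xi^{\theta_d}+1\big).$$
Dividing by $n$ and letting $n\to\infty$ proves part (1).

### 6.3 The Frontier

Suppose $[g_k]_p=\widetilde O(k^{-\rho_\pi})$. By (2), the same bound holds for $\ell_k$. Apply Lemma 6 on each interval $[2^i,2^{i+1})$, using the interval's length as the bound if the loss level exceeds one. For $p=\infty$, the hypothesis holds because $2H\sum_{k\ge1}k^{-2}\le4H$. Summing over intervals shows that every pair $x$ of depth $j$ satisfies
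$$\mathbb EN_K(x)=\widetilde O\big(K^{1-\rho_\pi\theta_j}+1\big).\tag{8}$$

Take a suboptimal pair of depth $d$. If the learner attains $(\rho_Q,\rho_\pi)$, Lemma 1(2) and (8) give
$$K^{2\rho_Q}=\widetilde O\big(K^{1-\rho_\pi\theta_d}+1\big).$$
Since $\rho_Q>0$, this forces $2\rho_Q+\theta_d\rho_\pi\le1$.

Conversely, take $\xi_n=n^{-\beta}$. By part (1), condition (4) holds for large $k$ with $n=\lfloor ck^{1/(1+\beta\theta_d)}\rfloor$, and eventually $8\eta\le\Delta_{\min}$. Theorem 2 then gives
$$\mathbb Ee_k=\widetilde O(n^{-1/2}),\qquad[g_k]_p=O(n^{-\beta}+1/k).$$
As $\theta_d\ge1$, these are the rates (5). They are uniform over the required family, since lowering a suboptimal reward preserves the optimal pairs and does not decrease any gap. Varying $\beta$ covers the boundary and proves part (2).

### 6.4 The Policy Error Alone

Let $x=(s,a)$ be as in part (3), and put $h=(24(\mathbb EN_K(x)+1))^{-1/2}$. In $\mathcal M_{x,-h}$, the value $V^*$ is unchanged and $x$ has gap $h$.

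In $\mathcal M_{x,h}$, let $u\ge0$ be the increase in $V^*$, so $u(s)\ge h$. Every Q-value other than that of $x$ increases by at most $\gamma\|u\|_\infty$. Hence $\|u\|_\infty=u(s)$, and every other action at $s$ has gap at least $(1-\gamma)h$.

By Lemma 1(1), the laws of $\pi_K$ in these two MDPs are within $1/2$ in total variation. Thus
$$\mathbb E_{-h}[\pi_K(a|s)]+\mathbb E_{h}[1-\pi_K(a|s)]\ge1/2.$$
By (2), $\mathbb Eg_K\ge ch$ in one of them. Since $\mathbb Eg_K\le[g_K]_p+2HK^{-2}$ and $h\ge cK^{-1/2}$, we get $h=\widetilde O(K^{-\rho_\pi})$. Combining this with (8) gives $K^{2\rho_\pi}=\widetilde O(K^{1-\rho_\pi\theta_j}+1)$, which proves part (3). ∎

## 7 Proof of Theorem 4

**Paths with few deviations.** We claim that from any state, each $x\in\mathcal X_j$ ends a positive-probability path containing at most $j$ suboptimal pairs. For $j=0$ this is the hypothesis.

For $j\ge1$, the pair $x$ belongs to a recurrent class of the chain induced by a circulation supported in $\mathcal U_j$. If that class has only optimal pairs, then $x\in\mathcal X_0$. Otherwise, take a shortest path in the class from a suboptimal pair to $x$. Only its first pair is suboptimal, and that pair's state lies in $\mathcal S_{j-1}$. Induction proves the claim.

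Fix one such path for each starting state and each pair. Let $L$ bound their lengths, and let $P_{\min}$ be the smallest positive transition probability.

**Completing the sweeps.** Suppose $n_t<n$. Then $\epsilon_t\ge\xi:=n^{-\beta}$. Consider the path from $s_t$ to a pair missing from the current sweep.

At a valid time, each optimal action has probability at least $1/A$. After $i$ exploratory steps without a reset, the exploration probability is at least $\xi^{(1-1/p)^i}$. So, with conditional probability at least
$$\big(P_{\min}/(4A)\big)^L\,\xi^{\theta_d},$$
the next $L$ steps either play the missing pair or include an invalid time.

Divide $[k/4,k/2]$ into blocks of length $L$. Take $n=\lfloor ck^{1/(1+\beta\theta_d)}\rfloor$ with $c$ small, so that $k\xi^{\theta_d}$ is at least a large multiple of $SAn$. At most $SAn$ blocks can play a missing pair before sweep $n$ begins. The multiplicative Chernoff bound for adapted indicators and Lemma 3 now show that
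$$n_{\lceil k/2\rceil}\ge n\quad\text{and}\quad e_k\le\eta_k=\widetilde O(n^{-1/2}),\tag{9}$$
except with probability $O(k^{-\bar p-2})$.

**The policy error.** For finite $p$, the update of $\epsilon_t$ gives
$$\mathbb E_t\epsilon_{t+1}^p=\tfrac34n_t^{-\beta p}+\tfrac14\big(\epsilon_t\cdot\epsilon_t^{p-1}+(1-\epsilon_t)\epsilon_t^p\big)\le n_t^{-\beta p}+\tfrac12\epsilon_t^p.$$
Iterating from $\lceil k/2\rceil$ yields $\mathbb E\epsilon_k^p\le2n^{-\beta p}+O(k^{-\bar p-2})$. For $p=\infty$, a reset occurs in $[k/2,k)$ except with exponentially small probability, and then (9) gives $\epsilon_k\le n^{-\beta}$.

For large $k$, (9) implies $4\eta_k<\Delta_{\min}$. All nonexploratory actions are then optimal, so $g_k\le2H^2\epsilon_k$ by (2). Hence $[g_k]_p=O(n^{-\beta}+1/k)$. This proves (5), with uniformity as in Section 6.3. ∎

## 8 Conclusion

Under Assumption 1, the exploration depth determines the attainable rates of estimation and policy convergence. Both errors can decay at the statistical rate only when every action is optimal. In mean square, the optimal exponent stays below four however deep the MDP is. With high probability, it grows linearly with depth.

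Two questions remain open. We have not optimized the polynomial factors separating Theorems 1 and 2. Also, Algorithm 2 needs a connectivity condition, and its constants can be exponential in the path length. We do not know whether a model-free method can match Theorem 2 on every MDP.

# Appendices

## A Proof of Lemma 1

The relative entropy between the $\pm1$ laws with means $r$ and $r+h$ is at most $h^2/(1-(r+h)^2)\le3h^2$. By the chain rule, the relative entropy between the two histories is at most $3h^2\,\mathbb EN_K(x)$. Pinsker's inequality gives part (1).

For part (2), take $h=-3\zeta$. By monotonicity of the Bellman operator, the two values of $Q^*(x)$ differ by at least $3\zeta$. If the conclusion failed, part (1) would make the sum of the two expected errors at least $3\zeta(1-1/4)>2\zeta$, a contradiction. ∎

## B Proof of Lemma 3

Fix $t\ge1$ and write $\iota=\iota_t$.

**The noise.** For a pair $x$, start from $z=v=0$ and $W=1$. When $x$ is played at step $i$ with stepsize $\alpha$, update
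$$z\leftarrow(1-\alpha)z+\alpha\big(r_i+\gamma V^*(s_{i+1})-Q^*(x)\big),\qquad v\leftarrow(1-\alpha)^2v+\alpha^2,\qquad W\leftarrow(1-\alpha)W.$$
The bracket is conditionally centered and has range of length at most $2H$. Thus $z/W$ is a martingale with predictable sub-Gaussian variance proxy $H^2v/W^2$.

From the first update until time $t$, the ratio $v/W^2$ lies in $[1,(H+1)^{2t}]$. This range is covered by at most $3tH$ dyadic intervals. Apply the maximal Azuma–Hoeffding inequality on each. Except with probability $6SAHte^{-\iota}$, we obtain $|z|\le2H\sqrt{v\iota}$ for all pairs and all times up to $t$.

Every pair is updated in every sweep, and $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$. By induction, $v\le\alpha_n$ after an update in sweep $n$. Let $n(x)$ be the sweep of the latest update of $x$, or zero if there has been none. Then
$$|z(x)|\le\frac b{\sqrt{H+n(x)}},\qquad b=2H^{3/2}\sqrt\iota.$$

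**The remainder.** Put $w=Q-Q^*-z$. We claim that $|w(x)|\le3Hb/\sqrt{H+n(x)}$, which holds initially. An update in sweep $n$ has the form
$$w(x)\leftarrow(1-\alpha_n)w(x)+\alpha_n\gamma\Big(\max_aQ_i(s_{i+1},a)-V^*(s_{i+1})\Big).$$
All pairs have $n(x)\ge n-1$ at that time. With $\tau=H+n\ge2$, the new value satisfies
$$|w(x)|\le\frac{(1-1/\tau)3Hb+Hb/\tau}{\sqrt{\tau-1}}=\frac{3Hb\,(1-\frac2{3\tau})}{\sqrt{\tau-1}}\le\frac{3Hb}{\sqrt\tau}.$$
This proves the claim. Hence $e_t\le4Hb/\sqrt{H+n_t-1}\le\eta_t$.

**The kernel.** Let $q=P(s'|x)$, and let $Y$ count transitions to $s'$ among the first $N$ plays of $x$. By Bernstein's inequality, except with probability $2S^2Ate^{-\iota}$,
$$|Y-Nq|\le\sqrt{2Nq\iota}+\iota\qquad\text{for all }x,\ s'\text{ and }N\le t.$$
This implies $Nq\le2Y+4\iota$, and then $(Y-Nq)^2\le18\iota^2(Y+1)$. Bounding relative entropy by the $\chi^2$ divergence, with $N=N_t(x)$, gives
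$$\mathrm{KL}\big(P(\cdot|x)\,\|\,\hat P_t(\cdot|x)\big)\le\frac1{N+S}\sum_{s'}\frac{(Nq-Y+Sq-1)^2}{Y+1}\le\frac{36S\iota^2+2S^2}{N+S}\le\kappa_t(x).$$

For $t\in[k/64,k]$ we have $e^{-\iota_t}\le(SAHk)^{-\bar p-4}$. Each such time is therefore invalid with probability at most $8k^{-\bar p-3}$, and a union bound finishes the proof. ∎

## C Proof of Lemma 5

If $\mathcal U_j=\mathcal X$, the stationary distribution of the uniform policy shows that $\mathcal X_j=\mathcal X$.

Suppose $\mathcal S_{j-1}\ne\mathcal S$. Take a recurrent class of the policy that is uniform over the actions allowed by $\mathcal U_j$. This class lies in $\mathcal S_j$. It cannot lie in $\mathcal S_{j-1}$, since it would then be a proper set closed under all actions, contrary to Assumption 1. So the sets $\mathcal S_j$ grow strictly until they equal $\mathcal S$, which gives $d\le S$.

If $d=0$, then $\mathcal X=\mathcal X_0\subseteq\mathcal U_0$ and every pair is optimal. If $d\ge1$, then $\mathcal U_{d-1}\ne\mathcal X$. Any pair outside $\mathcal U_{d-1}$ is suboptimal and has depth $d$. ∎
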